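# Unrecognizable critical points of piecewise linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe and Lewis characterized the points at which a piecewise affine function of two variables has zero weak slope. We determine how far an effective characterization can extend. For rational piecewise linear functions of at most four variables, given on a simplicial fan, the weak slope is computable in polynomial time. In each dimension from five on, its vanishing is undecidable, even for a linear function plus a signed sum of absolute values of linear functions. When the dimension is part of the input, approximation also fails: for any $c<\sin(\pi/8)$, no algorithm distinguishes Morse critical points of 1-Lipschitz piecewise linear functions from points of weak slope greater than $c$. Nevertheless, for these functions, an approximation algorithm exists for each fixed dimension and fixed accuracy.

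**Keywords:** weak slope; nonsmooth critical point; piecewise linear function; undecidability

**AMS Subject Classifications:** 49J52; 58E05; 03D35

## 1. Weak slopes and their recognition

We work with Lipschitz functions $f:\mathbf R^n\to\mathbf R$ and the Euclidean norm. We write $S$ for the unit sphere and $B_\delta(x)$ for a closed ball. The following notions come from Degiovanni–Marzocchi [6], Katriel [13] and Ioffe–Schwartzman [12]. Our terminology is that of Ioffe–Lewis [11], without the qualifier 'from below'.

**Definition 1.1** The point $x$ is *Morse regular* for $f$ if there are $\delta,\sigma>0$ and a continuous map $\phi:B_\delta(x)\times[0,\delta]\to\mathbf R^n$ with
$$\phi(u,0)=u,\qquad f(\phi(u,t))\le f(u)-\sigma t .$$
Such a map, with $\sigma=0$ now allowed, is a *deformation of rate $\sigma$* if also $\|\phi(u,t)-u\|\le t$. The *weak slope* $|df|(x)$ is the supremum of the possible rates, and $x$ is *deformationally regular* if $|df|(x)>0$. In either sense, a point that is not regular is *critical*.

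The Morse regular points form an open set, and the weak slope is lower semicontinuous. Adding a linear function $\langle p,\cdot\rangle$ changes the weak slope by at most $\|p\|$. Translations give the bound $|df|(x)\ge\operatorname{dist}(0,\partial^Cf(x))$, where $\partial^C$ is the Clarke subdifferential [3].

By 'homogeneous' we mean positively homogeneous of degree one. For homogeneous $f$, Morse regularity, $|df|$ and $\partial^Cf$ are constant along open rays from the origin, and Euler's identity holds:
$$\langle\xi,x\rangle=f(x)\quad\text{for }\xi\in\partial^Cf(x).\tag{1}$$
For such functions we put
$$N(f)=\{x:f(x)<0\},\qquad m(f)=\min_{x\in S}\operatorname{dist}(0,\partial^Cf(x)).$$

A function is *piecewise linear* if it is linear on each cone of a finite simplicial fan covering $\mathbf R^n$. It is *rational* if the generators of the rays, and its values at them, are rational. These data are the input to our algorithms. Every continuous piecewise affine function is locally a translate of a piecewise linear one, so we study the origin.

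Ioffe and Lewis [11] drew attention to the difficulty of recognizing deformationally critical points of concrete functions. They settled the planar piecewise affine case by a criterion involving connectedness of the strict level sets. In Section 4 we prove three results about this recognition problem for rational piecewise linear functions.

* It is decidable exactly in dimensions $n\le4$ (Theorem 4.2).
* With $n$ unrestricted, it remains undecidable for 1-Lipschitz functions whose weak slope at the origin is promised to be either zero or greater than $0.38$ (Theorem 4.4).
* No gap of this kind is possible in a fixed dimension (Theorem 4.5).

The second result shows that the difficulty is not confined to nearly critical points. A deformation whose rate is more than a third of the Lipschitz constant can exist without any algorithm being able to decide that it does.

The closest earlier work is that of Grunert, Kühnel and Rote [9]. They call a point of a generic function on a piecewise linear manifold 'strongly regular' if the function is a coordinate in some piecewise linear chart. They show that homology detects this property in dimensions at most four, and they prove undecidability results for it in high dimensions. Their property requires a certain link to be a ball. It is more restrictive than ours and involves no rate of descent. For the Fréchet and Clarke notions of criticality of piecewise affine functions, Tian and So [19] proved co-NP-hardness and NP-hardness, also in approximate form; see also [22]. Those two problems are decidable in all dimensions.

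Our sources of undecidability are Novikov's theorem [21] and, for dimension five, a recent theorem of MacManus and Vankov [15]. Our task is to transfer them to the weak slope with control of the constants. Section 2 shows that a contractible level set allows descent through the origin with no loss of rate. Section 3 realizes every finite homotopy type as $N(f)$, with $f$ 1-Lipschitz and $m(f)$ bounded below by a universal constant.

## 2. Contractible level sets

We write $\simeq$ for homotopy equivalence. The empty set is not contractible.

**Lemma 2.1 (one step suffices)** *Let $f$ be homogeneous and $\sigma\ge0$. If $|df|(0)>\sigma$, then for $T=1$ there is a continuous map $\psi:\mathbf R^n\to\mathbf R^n$ satisfying*
$$\|\psi(u)-u\|\le T,\qquad f(\psi(u))\le f(u)-\sigma T\quad\text{for all }u.\tag{2}$$
*Conversely, if such a map exists for some $T>0$, then $f$ has a deformation of rate $\sigma$ defined on all of $\mathbf R^n\times[0,\infty)$.*

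*Proof* Given a deformation $\phi$ of rate $\sigma$ on $B_\delta(0)\times[0,\delta]$, put $\psi(u)=\lambda^{-1}\phi(\lambda u,\lambda)$, where $\lambda=\delta/(1+\|u\|)$. Given $\psi$, put $\phi(u,t)=(t/T)\psi(Tu/t)$ for $t>0$, and $\phi(u,0)=u$. The bound $\|\phi(u,t)-u\|\le t$ gives continuity at $t=0$. ■

The first part of the next result strengthens the connectedness statement [11, Proposition 2.3(ii)], by a similar argument.

**Theorem 2.2 (dichotomy at the origin)** *Let $f$ be homogeneous.*

(i) *If $N(f)$ is not contractible, the origin is Morse critical.*

(ii) *If $N(f)$ is contractible, then $|df|(0)=\inf_{x\ne0}|df|(x)\ge m(f)$.*

*Proof* (i) Suppose that $\phi$ witnesses Morse regularity at the origin. Move each $u\in N(f)$ radially to $v=\delta u/(1+\|u\|)$. Next follow $\phi(v,t)$ as $t$ increases from $0$ to $\delta$. Finally follow $\phi(sv,\delta)$ as $s$ decreases from $1$ to $0$. This contracts $N(f)$ within itself to the point $\phi(0,\delta)\in N(f)$.

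(ii) Lower semicontinuity and homogeneity give $|df|(0)\le|df|(x)$ for every $x$. For the reverse inequality, fix $0<\sigma<\inf_{x\neq0}|df|(x)$ and $T>1/\sigma$.

*Step 1: descent far from the origin.* We glue deformations in the usual way [4]. Cover $S$ by finitely many open balls with centres $x_i\in S$ and radii $\delta_i/2$, where a deformation $\phi_i$ of rate $\sigma$ is defined on $B_{\delta_i}(x_i)\times[0,\delta_i]$. Let $(\lambda_i)$ be a subordinate partition of unity on $S$, and let $\delta=\min_i\delta_i/2$. For $u\in S$ and $0\le t\le\delta$, start at $u$ and apply in order the maps $\phi_i(\cdot,\lambda_i(u)t)$, omitting those with $\lambda_i(u)=0$. All intermediate points lie within $t$ of $u$, so the result $\eta(u,t)$ is defined and continuous. It satisfies $\|\eta(u,t)-u\|\le t$ and $f(\eta(u,t))\le f(u)-\sigma t$.

Set $R=T/\delta$, $\zeta(0)=0$ and
$$\zeta(u)=\|u\|\,\eta\big(u/\|u\|,\ \min\{\delta,T/\|u\|\}\big)\qquad(u\neq0).$$
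Then $\|\zeta(u)-u\|\le\min\{\delta\|u\|,T\}$, and $\zeta$ is continuous. Moreover $f(\zeta(u))\le f(u)$ everywhere, and $f(\zeta(u))\le f(u)-\sigma T$ when $\|u\|\ge R$.

*Step 2: descent without control of distance.* The set $W=\{f=-1\}$ is a retract of $N(f)$, so it is contractible. Choose a continuous $h:W\times[0,1]\to W$ with $h(w,0)=w$ and $h(w,1)=w_0$. Put $\rho(v)=\max\{0,-f(v)-1\}$ and
$$k(v,s)=\begin{cases}\rho(v)\,h\big(v/|f(v)|,s\big)&\text{if }f(v)\le-1,\\0&\text{if }f(v)\ge-1.\end{cases}$$
This map is continuous, and $f(k(v,s))=-\rho(v)\le f(v)+1$. Define
$$H(v,s)=\begin{cases}(1-s)v+s\,k(v,0)&(0\le s\le1),\\k(v,s-1)&(1\le s\le2),\\(\rho(v)+s-2)\,w_0&(s\ge2).\end{cases}$$
Then $H$ is continuous and $H(v,0)=v$. Since $k(v,0)$ is a nonnegative multiple of $v$, we have in all three ranges
$$f(H(v,s))\le f(v)+1-\max\{0,s-2\}.$$

*Step 3: iteration.* Choose a continuous function $\tau\ge0$ equal to $2+\sigma T$ on $B_R(0)$ and to zero outside $B=B_{R+1}(0)$. The map $\chi(u)=H(\zeta(u),\tau(u))$ satisfies
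$$f(\chi(u))\le f(u)-(\sigma T-1)\quad\text{for all }u.$$
It moves points outside $B$ by at most $T$, and points of $B$ by at most some constant $M$. Since $f$ is bounded on $B$ and $\sigma T>1$, there is a number $J$ such that every orbit of $\chi$ visits $B$ at most $J$ times. The iterate $\chi^j$ therefore moves each point by at most $jT+JM$, while lowering $f$ by at least $j(\sigma T-1)$. Lemma 2.1 gives
$$|df|(0)\ge\frac{j(\sigma T-1)}{jT+JM}.$$
Letting $j\to\infty$ and then $T\to\infty$, we obtain $|df|(0)\ge\sigma$. ■

For piecewise linear functions the dichotomy yields a finite formula. It uses lower links, which are familiar from polyhedral and stratified Morse theory [1,8,9]. Compare also Vichery's homological subdifferential [20], which tests the cohomology of sublevel sets of perturbations of $f$.

Let $f$ be piecewise linear, and let $C$ be a cone of its fan. Denote by $p_C\in\operatorname{span}C$ the vector with $f=\langle p_C,\cdot\rangle$ on $C$. The *link* of $C$ is the simplicial complex consisting of the sets of generators outside $C$ that, together with $C$, generate a cone of the fan. The *lower link* $L_C$ is its full subcomplex on the vertices $v$ with $f(v)<\langle p_C,v\rangle$. It is empty when $\dim C=n$. For the zero cone we have
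$$N(f)\simeq L_{\{0\}}.\tag{3}$$
Indeed, write each point as a nonnegative combination of the generators of its cone, and shrink to zero the coefficients of those generators at which $f\ge0$. This deformation retracts $N(f)$ onto the cone over $L_{\{0\}}$ with its apex removed.

**Proposition 2.3 (weak slope and lower links)** *For piecewise linear $f$,*
$$|df|(0)=\min\{\|p_C\|:L_C\text{ is not contractible}\}.$$
*If this number is zero, the origin is Morse critical.*

*Proof* Denote the minimum by $\mu$. Fix a cone $C$ and a point $y$ in its relative interior, and let $\pi$ be the orthogonal projection onto $C^\perp$. For small $w$,
$$f(y+w)=f(y)+\langle p_C,w\rangle+g(\pi w),\tag{4}$$
where $g$ is piecewise linear on the fan $\{\pi D:D\supset C\}$ in $C^\perp$. The vector associated with $g$ and $\pi D$ is $p_D-p_C$, which is orthogonal to $p_C$. The corresponding lower link is $L_D$. In particular, $N(g)\simeq L_C$.

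Suppose $L_C$ is not contractible. Theorem 2.2(i), applied to $g\circ\pi$, shows that $y$ is Morse critical for $f-\langle p_C,\cdot\rangle$. Hence $|df|(0)\le|df|(y)\le\|p_C\|$. If $p_C=0$, the positive multiples of $y$ are Morse critical for $f$, and so the origin is too.

We prove $|df|(0)\ge\mu$ by induction on $n$. If $N(f)$ is not contractible, as happens when $n=0$, then $\mu=0$ by (3). Otherwise, by Theorem 2.2(ii), it suffices to prove $|df|(y)\ge\mu$ for $y\ne0$. With $C$ and $g$ as in (4), the induction hypothesis gives
$$|dg|(0)^2\ge\mu^2-\|p_C\|^2 .$$
Let $\phi$ be a deformation of rate $\sigma$ for $g$ at zero, and suppose $r=(\|p_C\|^2+\sigma^2)^{1/2}$ is positive. Translate the component of $w$ in $\operatorname{span}C$ by $-tp_C/r$, and apply $\phi(\cdot,\sigma t/r)$ to its component in $C^\perp$. This is a deformation of rate $r$ for $f$ at $y$. Thus $|df|(y)^2\ge\|p_C\|^2+|dg|(0)^2\ge\mu^2$. ■

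**Example 2.4 (connected level sets $\not\Rightarrow$ regular)** Consider $f(x)=|x_1|+|x_2|-|x_3|-|x_4|$. The sets $\{f<0\}$ and $\{f>0\}$ are connected, and their closures cover $\mathbf R^4$, as the planar criterion of [11] requires. But $N(f)$ has the homotopy type of a circle, so the origin is Morse critical.

## 3. Functions with prescribed level sets

In this section $n\ge2$. We first record how to approximate a homogeneous function $F$ without changing the homotopy type of $N(F)$.

For $c>0$, a *$c$-descent field* for $F$ is a smooth map $V:S\to B_1(0)$ such that
$$\langle\xi,V(x)\rangle<-c\quad\text{for all }x\in S,\ \xi\in\partial^CF(x).$$
Such a field exists exactly when $m(F)>c$. Necessity is clear. For sufficiency, take at each $x$ the unit vector opposite to the shortest element of $\partial^CF(x)$. By upper semicontinuity this vector also works near $x$, and a partition of unity combines the local choices. By compactness, the inequality then holds with a uniform margin.

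**Lemma 3.1 (stability of level sets)** *Let $V$ be a $c$-descent field for the homogeneous function $F$.*

(i) *For $0\le b<c$, we have $N(F)\simeq\{x\in S:F(x)<-b\}$.*

(ii) *If $V$ is also a $c$-descent field for a homogeneous function $G$, and $|F-G|<c$ on $S$, then $N(F)\simeq N(G)$.*

*Proof* All level sets in this proof are taken in $S$. Let $\gamma_t$ be the flow of the tangent field $V(x)-\langle V(x),x\rangle x$. The Clarke chain rule and (1) give, for almost all $t$,
$$\frac{d}{dt}F(\gamma_tx)\le-c+|F(\gamma_tx)| .$$
So for $0\le b<c$ the set $\{F<-b\}$ is forward invariant, and it contains $\gamma_T\{F<0\}$ for large $T$. This proves (i).

For (ii), take $b=\max_S|F-G|$. For large $T$, the map $\gamma_T$ sends each of $\{F<0\}$ and $\{G<0\}$ into the other. Both compositions equal $\gamma_{2T}$, which is homotopic to the identity on each set by forward invariance. ■

**Lemma 3.2 (approximation)** *Let $F$ be homogeneous and $L$-Lipschitz, with $m(F)>c>0$. There are homogeneous $L$-Lipschitz functions $G$, arbitrarily close to $F$ uniformly on $S$, with $m(G)>c$ and $N(G)\simeq N(F)$. They can be chosen smooth away from the origin, or alternatively rational piecewise linear.*

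*Proof* Fix a $c$-descent field $V$ for $F$. By Lemma 3.1, it suffices to find $L$-Lipschitz approximations for which $V$ remains a $c$-descent field.

Put $G(x)=\int F(Qx)\kappa(Q)\,dQ$, where $\kappa$ is a smooth probability density on $SO(n)$ supported near the identity. This function is homogeneous, $L$-Lipschitz and smooth away from the origin. Since $F$ is differentiable at almost every point of $S$, for $x\in S$ we have
$$\langle\nabla G(x),V(x)\rangle=\int\langle\nabla F(Qx),QV(x)\rangle\,\kappa(Q)\,dQ .$$
As $Q$ approaches the identity, $QV(x)-V(Qx)\to0$ uniformly on $S$. So $G$ has the required properties when the support of $\kappa$ is small enough.

Next, give the boundary of $[-1,1]^n$ the standard triangulation of the grid of mesh $1/k$, and interpolate this smooth $G$ linearly on the cones over the simplices. The simplices have finitely many shapes. Hence the derivatives of the interpolants along the facets converge uniformly to those of $G$. By (1), so do the radial derivatives, and thus the gradients. Multiply by a factor slightly less than one, take $k$ large, and perturb the values at the vertices to rational numbers. The result is $L$-Lipschitz and has $V$ as a $c$-descent field. ■

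Our first construction economizes on dimension.

**Proposition 3.3 (sums of absolute values)** *For every nonempty compact polyhedron $X\subset\mathbf R^{n-1}$, there is a function*
$$f(x)=b\,x_n+\sum_{i=1}^k\varepsilon_i\,|\langle a_i,x\rangle|,\qquad b\in\mathbf Z,\quad a_i\in\mathbf Z^n,\quad\varepsilon_i=\pm1,\tag{5}$$
*with $m(f)\ge1$ and $N(f)\simeq X$.*

*Proof* Place a scaled copy of $X$ in the interior of the facet $x_n=-1$ of $[-1,1]^n$. Triangulate the boundary of the cube with $X$ as a full subcomplex. Let $F$ be the piecewise linear function equal to $-1$ at the vertices of $X$ and to $1$ at all other vertices. Then $N(F)\simeq X$ by (3), and $F>0$ on $S\cap\{x_n\ge0\}$. If $x\ne0$ and $v$ is a generator of the smallest cone containing $x$, then $\langle\xi,v\rangle=F(v)\ne0$ for all $\xi\in\partial^CF(x)$. Hence $m(F)>0$.

Lemma 3.2 gives a homogeneous $G$, smooth away from the origin, with $m(G)>0$ and $N(G)\simeq X$, such that the compact set $A=S\cap\{G\le0\}$ lies in $\{x_n<0\}$. After multiplying $G$ by a small positive number, we have $G>2x_n$ on $A$.

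Choose a smooth $\beta:S\to[0,1]$, equal to one near $A$ and supported in $\{x_n<0\}$. On the closed lower hemisphere, put
$$H=\beta G+(1-\beta)(x_n+2).$$
There $H>2x_n$, and $H>0$ outside $A$. The function $e=H-x_n$ equals $2$ near the equator, so it extends to a smooth even function on $S$. Extend $H$ to $S$ as $x_n+e$, and then to $\mathbf R^n$ by homogeneity. For $x$ in the lower hemisphere,
$$H(-x)=H(x)-2x_n>0 .$$
Thus $H=G$ near $A$, and $H>0$ on $S\setminus A$. It follows that $N(H)=N(G)$ and, using (1), that $m(H)>0$.

Every smooth even function on $S$ has the form $\int_S|\langle a,x\rangle|\rho(a)\,da$ with $\rho$ continuous [17, Section 3.5]. Splitting $\rho$ into positive and negative parts, we get
$$H=x_n+Z_+-Z_-,$$
where $Z_\pm$ are convex and, by dominated convergence, continuously differentiable away from the origin. Approximate $Z_\pm$ pointwise by Riemann sums $Z_\pm^j$, perturbed to have rational vectors and nonnegative rational weights. By convexity, their values and subdifferentials converge uniformly on $S$ to the values and gradients of $Z_\pm$ [16, Theorems 10.8 and 24.5].

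Fix a $c$-descent field for $H$, for some $c>0$. By the Clarke sum rule, it is also a $c$-descent field for $f_j=x_n+Z_+^j-Z_-^j$ when $j$ is large. Lemma 3.1 then gives $N(f_j)\simeq X$ for large $j$. A suitable large integer multiple of $f_j$ has all the required properties. ■

This construction gives no control of the Lipschitz constant. We obtain such control by using more dimensions. A simplicial complex is *flag* if every set of pairwise adjacent vertices is a face. We need a weighted form of Hajnal's lemma on maximum cliques [10], and include the usual proof.

**Lemma 3.4 (faces of maximum weight)** *Give the vertices of a finite flag complex nonnegative weights, and write $\omega(A)$ for the weight of a set $A$. Let $s$ be the maximum weight of a face. If $I$ and $U$ are the intersection and union of a nonempty family of faces of weight $s$, then $\omega(I)+\omega(U)\ge2s$.*

*Proof* For one face there is equality. Now add a face $\tau$ of weight $s$ to a given family. The vertices of $I\cup(\tau\cap U)$ are pairwise adjacent, so
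$$\omega(I\setminus\tau)+\omega(\tau\cap U)\le s=\omega(\tau).$$
Hence $\omega(I\setminus\tau)\le\omega(\tau\setminus U)$. The intersection therefore loses no more weight than the union gains. ■

The next result is our main construction. It takes a minimum of saddles resembling the function $|y|-|z|$ of [11, Example 1.6], one for each face of a complex.

**Theorem 3.5 (realization with a universal slope)** *Let $K$ be a flag complex with vertex set $\{1,\dots,n\}$, and let $\alpha=\pi/8$. For a face $\tau$, let $x^\tau$ have coordinates $\max\{x_i,0\}$ for $i\in\tau$ and zero otherwise. Put*
$$F_\tau(x)=\cos\alpha\,\|x-x^\tau\|-\sin\alpha\,\|x^\tau\|,\qquad F(x)=\min\Big\{\sin\alpha\,\|x\|,\ \min_{\tau\in K}F_\tau(x)\Big\}.$$
*Then $F$ is homogeneous and 1-Lipschitz, $m(F)\ge\sin(\pi/8)$, and $N(F)\simeq K$.*

*Proof* Homogeneity is clear. The map $x\mapsto x^\tau$ is the projection onto a closed convex cone, so
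$$\|x^\tau-y^\tau\|^2+\|(x-x^\tau)-(y-y^\tau)\|^2\le\|x-y\|^2 .$$
By the Cauchy–Schwarz inequality each $F_\tau$ is 1-Lipschitz, and hence so is $F$.

Fix $x\in S$, and define $s$ and $\theta\in[0,\pi/2]$ by
$$s=\cos^2\theta=\max_{\tau\in K}\|x^\tau\|^2 .$$
Since $x^\tau$ is orthogonal to $x-x^\tau$,
$$F(x)=\sin\big(\min\{\theta,\pi/4\}-\alpha\big).\tag{6}$$
Let $\xi\in\partial^CF(x)$. We show that $\|\xi\|\ge\sin\alpha$.

*Case 1* If $\theta=0$ or $\theta\ge\pi/4$, then (1) and (6) give $\|\xi\|\ge|F(x)|=\sin\alpha$.

*Case 2* Suppose $0<\theta<\pi/4$. Call a face $\tau$ active if $\|x^\tau\|^2=s$. Near $x$, the function $F$ is the minimum of the active $F_\tau$. Each of these is continuously differentiable near $x$, because $\|x^\tau\|^2$ has the continuous gradient $2x^\tau$ and $0<s<1$. Thus $\xi$ is a convex combination of their gradients:
$$\xi=\frac{\cos\alpha}{\sin\theta}\,(x-p)-\frac{\sin\alpha}{\cos\theta}\,p,\qquad p=\sum_{\tau\text{ active}}\lambda_\tau x^\tau .$$
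Since $\langle p,x\rangle=s$, the vector $r=p-sx$ is orthogonal to $x$. Substitution gives
$$\xi=\sin(\theta-\alpha)\,x-\frac{\cos(\theta-\alpha)}{\sqrt{s(1-s)}}\;r.\tag{7}$$

Give vertex $i$ the weight $\omega_i=\max\{x_i,0\}^2$. The total weight is at most one, and the active faces are exactly those of maximum weight $s$. Let $I$ and $U$ be their intersection and union. By Lemma 3.4,
$$\omega(U\setminus I)\le2\omega(U)-2s\le2(1-s).$$
Put $w_i=\sum_{\tau\ni i}\lambda_\tau$, so that $p_i=w_i\max\{x_i,0\}$. We have $w_i=1$ on $I$ and $w_i=0$ outside $U$. Therefore
$$s-\|p\|^2=\sum_iw_i(1-w_i)\,\omega_i\le\tfrac14\,\omega(U\setminus I)\le\tfrac12(1-s).$$
It follows that $\|r\|^2=\|p\|^2-s^2\ge(1-s)(s-\frac12)$. Now (7) yields
$$\begin{aligned}\|\xi\|^2&\ge\sin^2(\theta-\alpha)+\cos^2(\theta-\alpha)\Big(1-\frac1{2\cos^2\theta}\Big)\\&=1-\tfrac12(\cos\alpha+\sin\alpha\tan\theta)^2\\&\ge\tfrac12(1-\sin2\alpha)=\sin^2\alpha .\end{aligned}$$
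The last line uses $\tan\theta<1$ and $\sin2\alpha=\cos2\alpha$. This proves $m(F)\ge\sin\alpha$.

By (6), the minimum of $F$ on $S$ is $-\sin\alpha$. It is attained exactly at the nonnegative unit vectors whose support is a face of $K$. These form a set $M$ homeomorphic to $K$.

A continuous semi-algebraic function on a compact semi-algebraic set becomes affine on each simplex of a suitable triangulation [5, Theorem 4.5]. In such a triangulation for $F|_S$, the set $M$ is a full subcomplex. For $b<\sin\alpha$ sufficiently close to $\sin\alpha$, the set $\{x\in S:F(x)<-b\}$ contains no vertices outside $M$, so it deformation retracts onto $M$. Lemma 3.1(i), with $b<c<\sin\alpha$, now gives $N(F)\simeq K$. ■

## 4. Main theorems

We use the following two undecidability theorems.

**(N)** No algorithm decides whether a finite simplicial complex is contractible. This follows from Novikov's theorem [21]; see the appendix of [18].

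**(MV)** No algorithm decides whether a presentation with two generators and two relators defines the trivial group (MacManus–Vankov [15, Theorem B]).

The existence statements of Section 3 become effective through an exhaustive search.

**Lemma 4.1 (effective realization)** *Let $\mathcal F$ be an effectively enumerable family of rational piecewise linear functions. There is an algorithm which, given a finite simplicial complex $K$ such that $N(f)\simeq K$ for some $f\in\mathcal F$, finds such an $f$.*

*Proof* By (3), we can compute from $f$ a finite complex $L\simeq N(f)$. If $L\simeq K$, simplicial approximation provides maps in both directions, and homotopies from their compositions to the identities, all piecewise affine with rational data. Such certificates can be enumerated and checked. Search through all pairs consisting of a function and a proposed certificate. ■

For a rational piecewise linear $f$, the Lipschitz constant is the largest $\|p_D\|$ over the $n$-dimensional cones $D$. The set $\partial^Cf(x)$ is the convex hull of those $p_D$ with $x\in D$. We can therefore compare both the Lipschitz constant and $m(f)$ with any rational number. A rational simplicial fan for a function of the form (5) can be computed by refining its hyperplane arrangement.

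**Theorem 4.2 (the threshold dimension)**

(i) *For rational piecewise linear functions on $\mathbf R^n$ with $n\le4$, the number $|df|(0)^2$ is rational, and it is computable in polynomial time from the fan and the values at its generators. In particular, Morse and deformational regularity of the origin are decidable.*

(ii) *For each fixed $n\ge5$, both properties are undecidable. This remains true for functions of the form (5) with $m(f)\ge1$. For each such function, either the origin is Morse critical or $|df|(0)\ge1$.*

*Proof* (i) By Proposition 2.3, we need only test the lower links for contractibility. As in [9], homology suffices in these dimensions. Each lower link $L$ embeds as a polyhedron in the 3-sphere. If $L$ has the mod 2 homology of a point, then so does a regular neighbourhood of $L$. By duality, the boundary of that neighbourhood is connected and has Euler characteristic two, so it is a 2-sphere. By Alexander's theorem the neighbourhood is a ball, and $L$ is contractible. The converse is immediate. Both mod 2 homology and the vectors $p_C$ are computed by linear algebra in polynomial time.

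(ii) The stated alternative follows from Theorem 2.2. Given a presentation $\langle a,b\mid r_1,r_2\rangle$, let $K$ be a triangulation of its presentation complex. This two-dimensional complex has Euler characteristic one, so it is contractible exactly when the group is trivial.

There is a compact polyhedron $X\subset\mathbf R^4$ with $X\simeq K$. This is a case of Stallings' embedding theorem [7], and here it can be seen directly. Take a polyhedral handlebody of genus two in $\mathbf R^3\times\{0\}$. Represent $r_1$ and $r_2$ by disjoint simple closed polygons inside it. Adjoin the cone over the first polygon from $(0,0,0,1)$, and the cone over the second from $(0,0,0,-1)$.

Since $n-1\ge4$, Proposition 3.3 gives a function of the form (5) with $m(f)\ge1$ and $N(f)\simeq K$. By Lemma 4.1, we can compute one from the presentation. By Theorem 2.2, the origin is regular, in either sense, exactly when the group is trivial. Now apply (MV). ■

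The functions (5) are computed by ReLU networks with one hidden layer and no biases. They are also semi-algebraic. So neither the piecewise affine criterion nor the definable criterion of [11] has an algorithmically checkable extension to five variables.

**Remark 4.3 (dimensions six and higher)** Only the case $n=5$ requires (MV). Novikov's theorem provides a computable sequence of homology 5-spheres for which simple connectedness is undecidable. Their fundamental groups $\Gamma$ are finitely presented, with $H_1(\Gamma)=H_2(\Gamma)=0$. By Livingston [14, Theorem 1.3], each such group is the fundamental group of the complement of a smooth compact contractible 5-manifold in the 5-sphere. The closure of this complement is acyclic, by Alexander duality. Triangulating it gives an acyclic compact polyhedron in $\mathbf R^5$ with group $\Gamma$, to which Proposition 3.3 applies for $n\ge6$. We can then search for a function (5) with $m(f)\ge1$ and $N(f)$ acyclic, together with a sequence of Tietze transformations identifying $\pi_1(N(f))$ with $\Gamma$. For this function, $N(f)$ is contractible exactly when $\Gamma$ is trivial.

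**Theorem 4.4 (a universal gap)** *Fix $0<c<\sin(\pi/8)=0.3826\ldots$. Consider inputs consisting of a dimension $n$ and a 1-Lipschitz rational piecewise linear function $f$ on $\mathbf R^n$ for which one of the following holds:*

(a) *the origin is Morse critical, so that $|df|(0)=0$;*

(b) *$|df|(0)>c$.*

*No algorithm decides which holds. In particular, no algorithm computes $|df|(0)$ to within $0.19$ for all 1-Lipschitz rational piecewise linear functions in all dimensions.*

*Proof* Increasing $c$ if necessary, assume it is rational. Let $K$ be a finite simplicial complex with at least two vertices. Its barycentric subdivision is flag. Theorem 3.5 and Lemma 3.2 therefore give a 1-Lipschitz rational piecewise linear function $f$ with $m(f)>c$ and $N(f)\simeq K$. By Lemma 4.1, we can compute such a function from $K$.

By Theorem 2.2, alternative (b) holds if $K$ is contractible, and (a) holds otherwise. An algorithm distinguishing them would contradict (N). For the last assertion, take $c=0.38$. ■

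We do not know whether $\sin(\pi/8)$ is the best constant. The growth of the dimension, however, is essential.

**Theorem 4.5 (fixed dimension and accuracy)** *For each fixed $n$ and $\epsilon>0$, there exists an algorithm that computes $|df|(0)$ to within $\epsilon$ for all 1-Lipschitz rational piecewise linear functions $f$ on $\mathbf R^n$. For $n\ge5$, no single algorithm does this with a rational $\epsilon>0$ as part of its input.*

*Proof* We may assume $\epsilon$ is rational. For each rational $c>0$, we exhibit a decidable test such that
$$|df|(0)>c\quad\Longrightarrow\quad f\text{ passes}\quad\Longrightarrow\quad|df|(0)\ge c-\epsilon .$$
This suffices: run the tests for the finitely many multiples $c$ of $\epsilon$ in $(0,1]$, and return the largest $c$ whose test is passed, or zero if there is none.

Let $\mathcal G$ consist of the functions $v\mapsto h(u+v)-h(u)$, where $u\in\mathbf Q^n$ and $h$ is a 1-Lipschitz rational piecewise linear function with $|dh|(0)>c$. Put $\eta=2^{-n-1}\epsilon$ and $B=B_{n+1}(0)$. By the Arzelà–Ascoli theorem, there are $g_1,\dots,g_k\in\mathcal G$ such that every member of $\mathcal G$ is within $\eta$ of some $g_j$, uniformly on $B$. By Lemma 2.1, each $g_j$ has a deformation $\phi_j$ of rate $c$ on $\mathbf R^n\times[0,\infty)$. The finite list $g_1,\dots,g_k$ is built into the algorithm.

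The test asks whether, for every $u\in\mathbf R^n$, there is an index $j$ with
$$|f(u+v)-f(u)-g_j(v)|\le\eta\quad\text{for all }v\in B.\tag{8}$$
This is a first-order sentence over the reals with rational coefficients, so it is decidable [2]. If $|df|(0)>c$, the condition holds for rational $u$. The set of $u$ for which it holds is closed, so $f$ passes.

Conversely, suppose $f$ passes. For each $z\in\mathbf Z^n$, choose an index $j(z)$ satisfying (8) at $u=z$. The functions
$$\lambda_z(u)=\prod_{i=1}^n\max\{0,1-|u_i-z_i|\}$$
form a locally finite partition of unity, with at most $2^n$ nonzero terms at each point. Fix an enumeration of $\mathbf Z^n$. Starting from $u$, apply in order the maps
$$v\mapsto z+\phi_{j(z)}\big(v-z,\lambda_z(u)\big).$$
Locally in $u$, all but finitely many of these maps are the identity, so the result $\psi(u)$ is continuous. All intermediate points, and $\psi(u)$ itself, lie within distance one of $u$.

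If $\lambda_z(u)>0$, the step indexed by $z$ therefore begins and ends in $z+B$. By (8), it lowers $f$ by at least $c\lambda_z(u)-2\eta$. Summing over the steps gives
$$f(\psi(u))\le f(u)-c+2^{n+1}\eta=f(u)-(c-\epsilon).$$
Hence $|df|(0)\ge c-\epsilon$, by Lemma 2.1 if $c\ge\epsilon$ and trivially otherwise.

Finally, suppose that for some $n\ge5$ one algorithm worked for every rational $\epsilon>0$. Given $f$ as in Theorem 4.2(ii), compute a positive integer Lipschitz constant $L$, and run the algorithm on $f/L$ with $\epsilon=1/(3L)$. This would distinguish $|df|(0)=0$ from $|df|(0)\ge1$, contradicting that theorem. ■

## References

[1] T. Banchoff, *Critical points and curvature for embedded polyhedra*, J. Differential Geom. 1 (1967), pp. 245–256.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, Berlin, 2003.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

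[4] J.-N. Corvellec, M. Degiovanni, and M. Marzocchi, *Deformation properties for continuous functionals and critical point theory*, Topol. Methods Nonlinear Anal. 1 (1993), pp. 151–171.

[5] M. Coste, *An Introduction to o-Minimal Geometry*, Institut de Recherche Mathématique de Rennes, 1999.

[6] M. Degiovanni and M. Marzocchi, *A critical point theory for nonsmooth functionals*, Ann. Mat. Pura Appl. 167 (1994), pp. 73–100.

[7] A.N. Dranišnikov and D. Repovš, *Embeddings up to homotopy type in Euclidean space*, Bull. Austral. Math. Soc. 47 (1993), pp. 145–148.

[8] M. Goresky and R. MacPherson, *Stratified Morse Theory*, Springer, Berlin, 1988.

[9] R. Grunert, W. Kühnel, and G. Rote, *PL Morse theory in low dimensions*, arXiv:1912.05054, 2019.

[10] A. Hajnal, *A theorem on k-saturated graphs*, Canad. J. Math. 17 (1965), pp. 720–724.

[11] A.D. Ioffe and A.S. Lewis, *Critical points of simple functions*, Optimization 57 (2008), pp. 3–16.

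[12] A.D. Ioffe and E. Schwartzman, *Metric critical point theory 1: Morse regularity and homotopic stability of a minimum*, J. Math. Pures Appl. 75 (1996), pp. 125–153.

[13] G. Katriel, *Mountain pass theorems and global homeomorphism theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire 11 (1994), pp. 189–209.

[14] C. Livingston, *Four-manifolds of large negative deficiency*, arXiv:math/0302026, 2003.

[15] J.P. MacManus and V. Vankov, *Undecidability in two-relator presentations and four-manifolds*, arXiv:2612.23192, 2026.

[16] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[18] M. Tancer, *Recognition of collapsible complexes is NP-complete*, Discrete Comput. Geom. 55 (2016), pp. 21–38.

[19] L. Tian and A.M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

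[20] N. Vichery, *Homological differential calculus*, arXiv:1310.4845, 2013.

[21] I.A. Volodin, V.E. Kuznetsov, and A.T. Fomenko, *The problem of discriminating algorithmically the standard three-dimensional sphere*, Russian Math. Surveys 29(5) (1974), pp. 71–172.

[22] Y. Ye, *Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses*, arXiv:2605.10219, 2026.
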